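\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\algbox}[1]{\fbox{\begin{minipage}{0.95\columnwidth}\small #1\end{minipage}}}

\begin{document}
\title{Shortest Paths with Nonnegative Real Weights in $n^{1+o(1)}/t$ Parallel Time and $(e+nt)\,n^{o(1)}$ Work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized parallel algorithm for exact single source shortest paths in a directed graph with $n$ vertices, $e$ edges and nonnegative real weights. For every $1\le t\le n$, it takes $n^{1+o(1)}/t$ time and $(e+nt)n^{o(1)}$ work, and it succeeds with high probability. Weights are only added, subtracted and compared. Garg's algorithm $SP_4$ takes $O(n\log\log n)$ time and $O(ne)$ work, and the recent tradeoff of Hair, Li, Li and Zhang has $nt^2$ where ours has $nt$.

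Consequently, for $e\ge n$, almost linear work suffices for time $n^{2+o(1)}/e$. At $t=n$ we also allow negative weights, provided that there is no negative cycle. The main tool is a way to confine a part of every long shortest path to a small subgraph, using lower bounds obtained from a few random vertices.
\end{abstract}

\section{Introduction}

In the single source shortest path (SSSP) problem we are given a weighted directed graph with $n$ vertices and $e$ edges, and a source $v_0$. The output is $cost[x]$, the least total weight of a path from $v_0$ to $x$, for each vertex $x$. Dijkstra's algorithm \cite{dijkstra} needs nearly linear work but fixes one vertex at a time. Garg \cite{garg} proposed to fix many vertices at once by keeping lower bounds on their costs. His most parallel algorithm, $SP_4$, takes $O(n\log\log n)$ time and $O(ne)$ work, so its worst case bound is still at least linear in $n$.

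We show that, for nonnegative real weights and any $1\le t\le n$, the problem can be solved with high probability in
\[
n^{1+o(1)}/t \ \text{ time} \quad\text{and}\quad (e+nt)\,n^{o(1)} \ \text{ work}
\]
(Theorem~\ref{thm:main}). The choice $t=n$ gives $n^{o(1)}$ time and $n^{2+o(1)}$ work. These two bounds also hold for arbitrary real weights without negative cycles (Theorem~\ref{thm:dense}). For $e\ge n$, the choice $t=e/n$ gives $e^{1+o(1)}$ work and $n^{2+o(1)}/e$ time.

Our algorithm also relies on lower bounds. We use them to decide where to look for shortcuts. The distances to and from a random vertex give a lower bound on the distance between any two vertices. We prove that, for every long shortest path, either a random vertex already provides an exact shortcut, or a combination of these bounds confines a part of the path to a small subgraph. There are few enough combinations that we can try all of them.

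We work on a randomized CRCW PRAM in which reals are added, subtracted and compared at unit cost. There is no assumption on the magnitudes of the weights, and fast matrix multiplication is not used.

Sequentially, Dijkstra's bound has been improved on sparse graphs \cite{dmsy}. Negative real weights can be handled in time $n^{2+o(1)}$ \cite{llz,khanna} and even $e^{1+o(1)}$ \cite{hllzbf}. We do not improve these results.

For parallel SSSP with nonnegative real weights, the following bounds on work are known for time $\tilde O(n/t)$. Spencer's algorithm \cite{spencer} needs $\tilde O(n^2t)$. The algorithms in \cite{bhk,ks} need $\tilde O(ne+t^3)$, and \cite{apsp} lowers the time attainable with $\tilde O(ne)$ work. Karczmarz, Nadara and Soko{\l}owski \cite{kns} need $\tilde O(e+n^{9/5}t^{17/5})$ for $t\le n^{1/17}$. The closest result is that of Hair, Li, Li and Zhang \cite{hllz}, who need $e^{1+o(1)}+n^{1+o(1)}t^2$. With almost linear work, their time is about $n^{3/4}$ when $e=n^{3/2}$ and $n^{1/2}$ when $e=\Theta(n^2)$. Ours is $n^{1/2+o(1)}$ and $n^{o(1)}$, respectively. Their algorithm is deterministic, whereas ours is not. Neither gives a polynomial speedup with almost linear work when $e=O(n)$.

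More is known for polynomially bounded nonnegative integer weights. Nearly linear work suffices for time $n^{1/2+o(1)}$ \cite{rhm,cf}. This was improved on non-sparse graphs in \cite{abgs}, and then to $(n^\omega/e)^{1/(2\omega-2)}n^{o(1)}$ in \cite{hlmt}, where $\omega$ is the exponent of matrix multiplication. That bound is better than ours on sparse graphs. On dense graphs it remains polynomial unless $\omega=2$.

Several of our ingredients come from earlier work. Lower bounds from landmark vertices are due to Goldberg and Harrelson \cite{alt}. Random pivots, and the observation that one of two vertices separates the other from a path, come from the reachability algorithms in \cite{fineman,jls}. Lemma~\ref{lem:half} is a counterpart of that observation for exact distances. Our covers resemble Cohen's least-element lists \cite{cohen}. Repeatedly saving one edge in each group of consecutive edges is also the plan of \cite{llz}. Section~\ref{sec:int} combines the pivot labels of \cite{cfr}, the rounding of \cite{klein}, and the idea from \cite{abgs,hlmt} of finishing small subproblems with an algorithm for dense graphs. Section~\ref{sec:real} uses strong components at a weight threshold, as Hagerup \cite{hagerup} does.

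In summary, we present five algorithms. \alg{Cover} turns one family of lower bounds into small subgraphs. \alg{Split} chooses the lower bounds, and it is the main new step. \alg{Dense} applies \alg{Split} recursively and settles the case $t=n$. \alg{Integer} obtains the full tradeoff for small integer weights. \alg{Real} uses \alg{Integer} to put the vertices in order and \alg{Dense} to compute their exact costs.

\section{Background and Notation}

The input graph is $G=(V,E,w)$. It has no loops or parallel edges, and $n$ exceeds a suitable constant. Logarithms are to base two. For a large constant $c_0$, put
\[
\eps=\Big(\frac{\log\log n}{\log n}\Big)^{1/3},\quad q=c_0\lceil\log n\rceil,\quad h=\lceil 4n^{2\eps}\rceil .
\]
Let $k$ and then $K$ be the least powers of two with
\begin{equation}\label{eq:par}
k^\eps\ge q^6,\qquad K^\eps\ge kq^6 .
\end{equation}
These parameters always refer to the original $n$, even inside a recursive call. We write $\Oh(f)$ for $f\cdot n^{O(\eps)}$. Since $\log K=\Theta(\eps^{-2}\log q)=\Theta(\eps\log n)$, all of $q,h,k,K$ are $\Oh(1)$. Moreover, any fixed quantity of the form $q^{O(1/\eps)}$ is at most $K$ for large $n$.

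Sorting, taking minima and batched priority queue operations \cite{bfs} take polylogarithmic time and nearly linear work. For reals $x\ge0$ and $y>0$ and a polynomially bounded integer $Q$, both $Qx$ and $\min(\lfloor x/y\rfloor,Q)$ can be found with $O(\log n)$ operations by doubling and binary search.

\emph{With high probability} (w.h.p.) means with failure probability $n^{-c}$, where $c$ can be made any constant by increasing $c_0$. Every call uses fresh randomness. Our analysis involves polynomially many events, so we may assume that all of them occur. For $x\ge1$, an \emph{$x$-sample} of a set contains each element independently with probability $\min(1,q/x)$. Chernoff bounds give the following.

\begin{lemma}\label{lem:sample}
Let $A$ be a subset chosen independently of an $x$-sample. W.h.p., the number of sampled elements of $A$ is\\
(a) positive if $|A|\ge x$;\\
(b) less than $4q\max(1,|A|/(2x))$;\\
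(c) at least $4q$ if $x\ge q$ and $|A|\ge 8x$.
\end{lemma}

Our subroutines run on two kinds of auxiliary graphs. Each has positive weights, at most $n^2$ vertices, and an associated \emph{cap} $M>0$. A \emph{layered} graph has layers $0,\dots,h$, and every edge leads from one layer to the next. In an \emph{integral} graph the weights and $M$ are integers.

For a vertex set $U$ of such a graph, let $d(u,v)$ be the minimum of $M$ and the distance from $u$ to $v$ in the subgraph induced by $U$. This function is finite and obeys the triangle inequality. A \emph{geodesic} of $U$ is a shortest path of that subgraph whose cost is less than $M$. Thus $d$ is additive along a geodesic. A subpath of a geodesic is a geodesic of every subset of $U$ that contains it.

A \emph{potential} is a function $\pi:U\to\mathbb R$ for which $\pi(u)-\pi(v)$ is a lower bound on $d(u,v)$ for all $u,v$. The functions $d(\cdot,z)$ and $-d(z,\cdot)$ are potentials. Adding a constant to a potential, or taking the maximum of potentials, gives a potential. Define the \emph{ball}
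\[
B_\pi(p,p')=\{y\in U: d(p,y)+\pi(y)\le d(p,p')+\pi(p')\}.
\]

\begin{lemma}\label{lem:mono}
Let $p,p',p''$ occur in this order on a geodesic, possibly with repetitions. Then $B_\pi(p,p')$ and $B_\pi(p',p'')$ are contained in $B_\pi(p,p'')$.
\end{lemma}
\begin{proof}
The first inclusion follows from $\pi(p')\le d(p',p'')+\pi(p'')$. The second follows from $d(p,y)\le d(p,p')+d(p',y)$.
\end{proof}

A \emph{search} takes sources $S\subseteq U$ with offsets $a(y)$. For every $v\in U$ it returns the $4q$ sources with the smallest keys $a(y)+d(y,v)$, together with those keys. Ties are broken by the name of the source, and all sources are returned if there are fewer than $4q$. A search may also be run on the reversed graph.

\begin{lemma}\label{lem:search}
A search takes $\Oh(1)$ work per vertex and edge of the induced subgraph in the following two cases. In a layered graph it takes $\Oh(1)$ time. In an integral graph with integer offsets in $[-M,0]$ it takes $\Oh(M)$ time.
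\end{lemma}
\begin{proof}
First ignore the cap. Suppose that $y$ is among the best $4q$ sources for $v$, and that $u$ precedes $v$ on a shortest path from $y$. Any source that beats $y$ at $u$ also beats it at $v$. Hence each vertex needs to send only its best $4q$ entries along its outgoing edges. In a layered graph we do this layer by layer. In an integral graph we keep the entries in a priority queue and process all entries of minimum key together. Only keys in $[-M,M]$ matter.

To account for the cap, merge each list with the best $4q$ of the entries $a(y)+M$, keeping the smaller key of a repeated source.
\end{proof}

\section{Algorithm \alg{Cover}: Using Small Balls}

A geodesic from $p$ to $p'$ lies in $B_\psi(p,p')$ for every potential $\psi$. If this ball is small, we would like to recurse on it, but one subproblem for each $p$ is too expensive. Algorithm \alg{Cover}, shown in Fig.~\ref{fig:cover}, finds small sets with little overlap that serve all such geodesics at once.

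\begin{figure}[htb]
\algbox{
$\alg{Cover}(U,\psi,s)$, for a potential $\psi$ and an integer $s\ge q$:
\begin{enumerate}
\item If $|U|<8s$, output $U$ and stop.
\item Draw an $s$-sample $S$ of $U$. For each $y\in U$, let $R(y)$ be the $4q$-th smallest value of $d(y,u)+\psi(u)$ over $u\in S$.
\item For $0\le j\le\log|U|$, draw a $2^j$-sample $S_j$. Each $v\in U$ \emph{selects} the $4q$ vertices $y\in S_j$ with the smallest $d(y,v)-R(y)$.
\item For each $j$ and $y\in S_j$, output the set of all $v$ that selected $y$ from $S_j$ and satisfy $d(y,v)+\psi(v)<R(y)$, unless it is empty.
\end{enumerate}}
\caption{Algorithm \alg{Cover}. Steps 2 and 3 are $O(\log n)$ searches.\label{fig:cover}}
\end{figure}

\begin{lemma}\label{lem:cover}
W.h.p., the output of $\alg{Cover}(U,\psi,s)$ has the following properties.\\
(a) Each set has fewer than $8s$ vertices, and each vertex is in at most $4q^2$ sets.\\
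(b) Every geodesic from $p$ to $p'$ with $|B_\psi(p,p')|\le s$ can be partitioned into at most $q$ vertex-disjoint subpaths, each contained in one set.
\end{lemma}
\begin{proof}
Assume $|U|\ge8s$, as the claims are otherwise immediate.

(a) Order $U$ by $d(y,\cdot)+\psi(\cdot)$. The first $8s$ vertices include $4q$ members of $S$, so fewer than $8s$ vertices have a value below $R(y)$. Each vertex makes at most $4q$ selections for each of at most $q$ values of $j$.

(b) The ball contains fewer than $4q$ members of $S$. Therefore $R(p)>d(p,p')+\psi(p')$. For $v$ on the geodesic, let
\[
A(v)=\{y\in U: d(y,v)-R(y)\le d(p,v)-R(p)\}.
\]
These sets contain $p$ and are independent of the samples $S_j$. They grow as $v$ advances, because a step from $v$ to $v'$ increases $d(p,\cdot)$ by exactly $d(v,v')$ and $d(y,\cdot)$ by at most that much.

Partition the geodesic according to $j=\lfloor\log|A(v)|\rfloor$. Consider one subpath, and let $u$ be its first vertex. By Lemma~\ref{lem:sample}(a), there is a $y\in A(u)\cap S_j$. For every $v$ on the subpath, $A(v)$ contains $y$ and has fewer than $4q$ members of $S_j$. Its members have smaller keys at $v$ than all other vertices, so $v$ selects $y$. Finally,
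\begin{align*}
d(y,v)+\psi(v)-R(y)&\le d(p,v)+\psi(v)-R(p)\\
&\le d(p,p')+\psi(p')-R(p)<0 .
\end{align*}
The subpath thus lies in the set output for $j$ and $y$.
\end{proof}

\section{Algorithm \alg{Split}: Using Lower Bounds from Pivots}

In this section $U$ is a vertex set of a layered graph with $|U|>qK^2$, and $N$ is the least power of two with $N\ge|U|$. We charge a subproblem the square of its size. The output of $\alg{Cover}(U,\psi,s)$ then costs about $Ns$, so we can afford about $N/s$ potentials for each $s$. The task is to choose them so that one is useful for any given geodesic.

Let $Z$ be an $(N/k)$-sample of $U$. We call its members \emph{pivots}. List the potentials $d(\cdot,z)$ and $-d(z,\cdot)$, for $z\in Z$, as $\pi_1,\dots,\pi_r$. W.h.p., $2\le r\le4qk$. Define
\[
T_i(p,p')=B_{\pi_1}(p,p')\cap\dots\cap B_{\pi_i}(p,p').
\]
We say that a vertex $y$ \emph{bridges} a geodesic from $a$ to $b$ if $d(a,y)+d(y,b)=d(a,b)$. Our first observation is that, unless a pivot bridges the geodesic, the intersection of all the balls is small on one of its halves.

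\begin{lemma}\label{lem:half}
W.h.p., the following holds for every geodesic from $a$ to $b$ and every vertex $m$ on it. If no pivot bridges the geodesic, then $T_r(a,m)$ or $T_r(m,b)$ has at most $3N/k$ vertices.
\end{lemma}
\begin{proof}
Let $\sigma=N/k$, and let $I$ be the set of bridging vertices. It contains no pivot, so $|I|<\sigma$. For $y,z\in U$ consider the inequalities
\begin{align}
d(a,y)+d(y,z)&\le d(a,m)+d(m,z),\label{eq:one}\\
d(m,z)-d(y,z)&\le d(m,b)-d(y,b).\label{eq:two}
\end{align}
Their sum gives $d(a,y)+d(y,b)\le d(a,b)$. Hence at least one of them fails whenever $y\notin I$.

A vertex $y\in T_r(a,m)$ satisfies \eqref{eq:one} for every pivot $z$. Apply Lemma~\ref{lem:sample}(a), for each triple $(a,m,y)$, to the set of $z$ violating \eqref{eq:one}. It follows that each $y\in T_r(a,m)$ violates \eqref{eq:one} for fewer than $\sigma$ vertices $z$. Likewise, each $z\in T_r(m,b)$ satisfies \eqref{eq:two} for every pivot $y$, and so violates it for fewer than $\sigma$ vertices $y$.

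Let $x_1=|T_r(a,m)\setminus I|$ and $x_2=|T_r(m,b)|$. Counting pairs gives $x_1x_2\le\sigma(x_1+x_2)$, so $\min(x_1,x_2)\le2\sigma$.
\end{proof}

Algorithm \alg{Cover} needs a single potential. Our second observation is that any vertex in the intersection supplies one. For $c\in U$, let
\[
\psi_{c,i}(v)=\max_{j\le i}\big(\pi_j(v)-\pi_j(c)\big).
\]
This is the best lower bound on $d(v,c)$ given by $\pi_1,\dots,\pi_i$.

\begin{lemma}\label{lem:proxy}
Let $p,p'',b$ occur in this order on a geodesic, and let $c\in T_i(p'',b)$. Then $B_{\psi_{c,i}}(p,p'')\subseteq T_i(p,b)$.
\end{lemma}
\begin{proof}
For $y$ in the ball and $j\le i$, we have
\begin{align*}
d(p,y)+\pi_j(y)&\le d(p,y)+\psi_{c,i}(y)+\pi_j(c)\\
&\le d(p,p'')+\psi_{c,i}(p'')+\pi_j(c)\\
&\le d(p,p'')+d(p'',c)+\pi_j(c)\\
&\le d(p,p'')+d(p'',b)+\pi_j(b).
\end{align*}
The last expression equals $d(p,b)+\pi_j(b)$.
\end{proof}

If $T_i(p,b)$ and $T_i(p'',b)$ both have about $s$ vertices, then about $N/s$ random choices of $c$ suffice. We can afford to compute that many potentials only when $N/s=\Oh(1)$. The next lemma handles the case in which a single potential makes the intersection much smaller than this.

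\begin{lemma}\label{lem:jump}
Let $p,p',p''$ occur in this order on a geodesic, and let $\psi,\pi$ be potentials. Suppose that vertices $u,u'$ on the subpath from $p'$ to $p''$ satisfy
$\pi(u)-\psi(u)\le\theta\le\pi(u')-\psi(u')$.
Then $\chi=\max(\psi,\pi-\theta)$ satisfies
\[
B_\chi(p,p')\subseteq B_\psi(p,p'')\cap B_\pi(p,p'').
\]
\end{lemma}
\begin{proof}
We have $\chi\ge\psi$, with equality at $u$. Together with Lemma~\ref{lem:mono}, this gives
\[
B_\chi(p,p')\subseteq B_\chi(p,u)\subseteq B_\psi(p,u)\subseteq B_\psi(p,p'').
\]
We also have $\chi\ge\pi-\theta$, with equality at $u'$. The same argument applies, since $\pi-\theta$ and $\pi$ have the same balls.
\end{proof}

Call a pair $(i,s)$ \emph{admissible} if $1\le i\le r$, the number $s$ is a power of two in $[N/K^2,4N/k]$, and either $i=r$ or $s\le N/K$. Algorithm \alg{Split} is shown in Fig.~\ref{fig:split}.

\begin{figure}[htb]
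\algbox{
$\alg{Split}(U)$:
\begin{enumerate}
\item Draw $Z$ and compute $\pi_1,\dots,\pi_r$. \emph{Record} every distance to or from a pivot that is less than $M$.
\item For each power of two $s\in[N/K^2,4N/k]$, draw an $(s/2)$-sample $X_s$ of $U$.
\item For each admissible $(i,s)$ and each $c\in X_s$, output the sets of $\alg{Cover}(U,\psi_{c,i},s)$.
\item For each $2\le i\le r$ and $c\in X_{N/K}$, sort $U$ by $g=\pi_i-\psi_{c,i-1}$ and cut it into at most $K$ consecutive blocks of at most $N/K$ vertices. Output these blocks. For each block, let $\theta$ be its largest value of $g$, and output the sets of
$\alg{Cover}(U,\max(\psi_{c,i-1},\pi_i-\theta),N/K^2)$.
\end{enumerate}}
\caption{Algorithm \alg{Split}. All choices in a step run in parallel.\label{fig:split}}
\end{figure}

\begin{theorem}\label{thm:split}
W.h.p., $\alg{Split}(U)$ takes $\Oh(|U|^2)$ work and $\Oh(1)$ time, and its output sets $C$ have the following properties.\\
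(a) Each has $|C|\le|U|/2$, and $\sum_C|C|^{2+\eps}\le\frac12|U|^{2+\eps}$.\\
(b) If a geodesic has at least $4|U|^\eps$ vertices and no pivot bridges it, then some $C$ contains a subpath of it with at least $4|C|^\eps$ vertices.
\end{theorem}
\begin{proof}
We have $|X_s|\le4qN/s\le4qK^2$. There are thus $\Oh(1)$ searches, and Lemma~\ref{lem:search} bounds the work and time.

(a) Each set has at most $32N/k\le|U|/2$ vertices. By Lemma~\ref{lem:cover}(a), a cover with parameter $s$ contributes $O(q^2Ns^{1+\eps})$ to the sum. An admissible pair therefore contributes $O(q^3N^2s^\eps)$. At most $q$ pairs have $s>N/K$, and at most $rq$ pairs have $s\le N/K$. Step 4 has $O(kq^2K)$ choices of $(i,c)$. Each contributes at most
\[
N(N/K)^{1+\eps}+K\cdot O\big(q^2N(N/K^2)^{1+\eps}\big).
\]
The total is $O(q^4/k^\eps+kq^5/K^\eps)N^{2+\eps}$. By \eqref{eq:par} and $N\le2|U|$, this is $O(|U|^{2+\eps}/q)$.

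(b) Let the geodesic have $\nu$ vertices. Apply Lemma~\ref{lem:half} at its middle vertex, and then Lemma~\ref{lem:mono}. We get a subpath with at least $\nu/2$ vertices, whose last vertex we call $b$, such that $|T_r(p,b)|\le3N/k$ for every $p$ on it.

Give each such $p$ a pair $(i,s)$ as follows. Let $i$ be the least index with $|T_i(p,b)|\le N/K$, or $r$ if there is none. Let $s$ be the least power of two that is at least $\max(|T_i(p,b)|,N/K^2)$. This pair is admissible. As $p$ advances, the sets $T_i(p,b)$ shrink. Hence $i$ never increases, and $s$ never increases while $i$ stays the same. So the vertices with a given pair are consecutive.

At least $\nu/4$ vertices have $s>N/K$, or at least $\nu/4$ have $s\le N/K$. We can thus find a subpath $Q$ with a constant pair $(i,s)$ such that either
\begin{itemize}
\item $s>N/K$ and $Q$ has at least $\nu/(4q)$ vertices, or
\item $s\le N/K$ and $Q$ has at least $\nu/(16kq^2)$ vertices.
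\end{itemize}
Let $p,p',p''$ be the first, middle and last vertices of $Q$. We claim that some output set of size at most $8\max(s,N/K)$ contains a subpath with at least a $1/(2q)$ fraction of the vertices of $Q$.

\emph{Case 1: $s>N/K^2$.} Then $|T_i(p'',b)|>s/2$. Since $X_s$ is independent of $Z$, it contains some $c\in T_i(p'',b)$. Lemma~\ref{lem:proxy} gives $|B_{\psi_{c,i}}(p,p'')|\le s$. The claim follows from step 3 and Lemma~\ref{lem:cover}(b).

\emph{Case 2: $s=N/K^2$ and $i=1$.} Take any $c$ in the nonempty set $X_s$. The potential $\psi_{c,1}$ differs from $\pi_1$ by a constant. So $B_{\psi_{c,1}}(p,p'')\subseteq T_1(p,b)$, and we conclude as in Case 1.

\emph{Case 3: $s=N/K^2$ and $i>1$.} Now $|T_{i-1}(p'',b)|>N/K$, so this set contains some $c\in X_{N/K}$. Consider step 4 for $(i,c)$. If the subpath from $p'$ to $p''$ lies in one block, the claim holds. Otherwise it has vertices $u,u'$ with $u$ in an earlier block than $u'$. The value $\theta$ of the block of $u$ satisfies $g(u)\le\theta\le g(u')$. For $\chi=\max(\psi_{c,i-1},\pi_i-\theta)$, Lemmas \ref{lem:jump}, \ref{lem:proxy} and \ref{lem:mono} give
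\[
B_\chi(p,p')\subseteq T_{i-1}(p,b)\cap B_{\pi_i}(p,b)=T_i(p,b).
\]
This set has at most $N/K^2$ vertices. Lemma~\ref{lem:cover}(b), applied to the subpath from $p$ to $p'$, proves the claim.

We have found either $\nu/(8q^2)$ consecutive vertices in a set with $|C|\le64|U|/k$, or $\nu/(32kq^3)$ consecutive vertices in a set with $|C|\le16|U|/K$. By \eqref{eq:par}, $4|C|^\eps$ is at most $64\nu/q^6$ in the first case and $16\nu/(kq^6)$ in the second. Both bounds are small enough.
\end{proof}

\section{Algorithm \alg{Dense}: Using Shortcuts for All Pairs}

Theorem~\ref{thm:split} follows only one subpath of a geodesic, so a recursion based on it may save only one edge. That is enough, because we apply it to paths of just $h=\Oh(1)$ edges.

Algorithm \alg{Dense} takes a graph with $N=O(n)$ vertices, real weights and no negative cycle. It keeps a matrix $W$, initially the edge weights, with $\infty$ for missing edges and with the diagonal ignored. Every finite entry is the cost of a walk in the input. The algorithm performs $2hq$ rounds of the following steps.
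\begin{enumerate}
\item Let $\Delta$ be one more than the largest absolute value of a finite entry (if there is none, stop). Build a layered graph $H$ with a copy of every vertex in each layer. Each finite $W[u,v]$ gives an edge of weight $W[u,v]+\Delta$ from each copy of $u$ to the copy of $v$ in the next layer. The cap is $M=2h\Delta$.
\item Apply \alg{Split} to the vertex set of $H$, and recursively to all output sets in parallel. For a set with at most $qK^2$ vertices, record instead all its distances that are less than $M$.
\item For each recorded distance $x$ from the copy of $u$ in layer $j$ to the copy of $v\ne u$ in layer $j'$, lower $W[u,v]$ to $x-(j'-j)\Delta$ if that is smaller.
\end{enumerate}

\begin{theorem}\label{thm:dense}
Consider a graph with $N=O(n)$ vertices, real weights and no negative cycle. W.h.p., \alg{Dense} takes $\Oh(N^2)$ work and $\Oh(1)$ time. It returns a graph $W$ with the same distances, in which every finite distance is attained by a path with fewer than $h$ edges. SSSP can be solved within the same bounds.
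\end{theorem}
\begin{proof}
The graph $H$ has $N_H=N(h+1)\le n^2$ vertices. By Theorem~\ref{thm:split}(a), the recursion has $O(\log n)$ levels, and the sum of $|U|^{2+\eps}$ over all its sets is at most $2N_H^{2+\eps}$. Induced subgraphs are read from the matrix. A round thus takes $\Oh(N^2)$ work and $\Oh(1)$ time. Distances are preserved because entries only decrease and remain costs of walks.

Take a shortest path of $W$ with $h$ edges. Its copy running from layer $0$ to layer $h$ is a geodesic of $H$, since all paths between its ends receive the same shift $h\Delta$. It has at least $4N_H^\eps$ vertices. Follow Theorem~\ref{thm:split}(b) down the recursion. We reach a subpath with at least four vertices that is bridged by a pivot, or lies in a set whose distances are all recorded. After step 3, this subpath can be replaced by at most two edges without increasing its cost. (A recorded walk from a vertex to itself has nonnegative cost and can be dropped.)

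Apply this to disjoint groups of $h$ consecutive edges. A distance attained with $j\ge h$ edges is attained after the round with at most $j-\lfloor j/h\rfloor\le(1-\frac1{2h})j$ edges. After $2hq$ rounds, fewer than $h$ edges suffice. Then $h$ rounds of relaxing all edges of $W$ solve SSSP.
\end{proof}

\section{Algorithm \alg{Integer}: Using Rounded Weights}\label{sec:int}

For smaller $t$ we can afford \alg{Dense} only on sets of $\Oh(t)$ vertices. We first find suitable sets when the weights are positive integers.

Let the graph have $e'$ edges, and let $N=O(n)$ be its number of vertices rounded up to a power of two. Put $s_j=N/K^j$, and let $J\ge0$ be the least integer with $s_J\le tqK$. Then $J=O(1/\eps)$ and $K^J\le\max(1,N/t)$. Also $s_j>q$ for $1\le j\le J$. Define
\[
\beta=4hK^{J+4},\qquad \rho_j=\beta/K^{j+2},\qquad M=K\beta+1 .
\]
The procedure \alg{Shortcut} is shown in Fig.~\ref{fig:shortcut}. Its sets at level $j$ have at most $8s_j$ vertices, so $|Z|\le64qK$ for each of them.

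\begin{figure}[htb]
\algbox{
\alg{Shortcut}: The only set at level $0$ is the whole vertex set. For $j=0,\dots,J-1$ and each set $U$ at level $j$:
\begin{enumerate}
\item Draw an $(s_{j+1}/4)$-sample $Z$ of $U$. Independently draw $q$ radii $\xi$ uniformly from $\{\rho_j,\dots,2\rho_j-1\}$.
\item For each radius $\xi$, give each $v\in U$ the bits $[d(z,v)\le\xi]$ and $[d(v,z)\le\xi]$ for all $z\in Z$. Vertices with the same bits form a \emph{cell}.
\item For each radius and each of its cells $C$, put the sets of $\alg{Cover}(C,0,s_{j+1})$ at level $j+1$.
\end{enumerate}
Run \alg{Dense} on the subgraph induced by each set at level $J$. Output the resulting edges of weight less than $M$.}
\caption{The procedure \alg{Shortcut} used by Algorithm \alg{Integer}.\label{fig:shortcut}}
\end{figure}

Call a vertex $p$ \emph{crowded} at level $j$ if more than $s_{j+1}/4$ vertices $y$ have both $\dist(p,y)\le2\rho_j$ and $\dist(y,p)\le2\rho_j$. Here $\dist$ is the distance in the whole graph.

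\begin{lemma}\label{lem:cell}
W.h.p., if $p\in U$ is not crowded at level $j$, then for each drawn radius the cell of $p$ has at most $s_{j+1}$ vertices $y$ with $d(p,y)\le\rho_j$.
\end{lemma}
\begin{proof}
Let $\sigma=s_{j+1}/4$. At most $\sigma$ of these vertices have $d(y,p)\le\xi$. Let $A$ consist of the others. Say that $z$ \emph{separates} $y$ if one of the two bits defined by $z$ would differ between $y$ and $p$. No member of $Z$ separates a vertex of $A$. By Lemma~\ref{lem:sample}(a), each vertex of $A$ is therefore separated by fewer than $\sigma$ vertices.

Take $y,z\in A$. If $d(y,z)\le\xi$, then $y$ separates $z$, because $d(y,p)>\xi$. Otherwise $z$ separates $y$, because $d(p,z)\le\xi$. Hence $|A|^2\le2\sigma|A|$, and the total number of vertices is at most $3\sigma$.
\end{proof}

\begin{lemma}\label{lem:shortcut}
W.h.p., \alg{Shortcut} takes $\Oh(e'+Nt)$ work and $\Oh(1+N/t)$ time. It outputs $\Oh(Nt)$ edges, each weighted by the cost of a walk. Once they are added, every distance of at most $K\beta$ is attained with at most $\beta/2$ edges.
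\end{lemma}
\begin{proof}
A vertex or edge belongs to at most $(4q^3)^J\le K$ sets at any level. Lemma~\ref{lem:search} bounds the cost of forming the sets, since $M=\Oh(1+N/t)$ and all offsets are integers in $[-M,0]$. The last sets have at most $8tqK$ vertices each, so their squared sizes sum to $\Oh(Nt)$. Theorem~\ref{thm:dense} gives the remaining resource bounds.

For each pair of vertices at distance at most $K\beta$, fix one shortest path $P$. At level $j$ we maintain $b_j$ disjoint subpaths of $P$, called \emph{pieces}, each inside a set of that level. All other vertices of $P$ have been \emph{discarded}. Initially $P$ is the only piece. We pass to level $j+1$ in three steps.

First, scan $P$ and choose each crowded vertex that is more than $4\rho_j$ beyond the previous choice. Since $P$ is a shortest path, the sets of vertices $y$ that make the chosen vertices crowded are disjoint. There are thus at most $4K^{j+1}$ choices. Discard each chosen vertex and the vertices of $P$ within $4\rho_j$ after it. This removes all crowded vertices and adds at most $4K^{j+1}$ pieces. As the weights are positive integers, it discards at most $20K^{j+1}\rho_j=20\beta/K$ vertices.

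Second, cut the pieces greedily so that each costs at most $\rho_j$. This adds at most $K\beta/\rho_j=K^{j+3}$ pieces.

Third, consider one piece and the set $U$ containing it. Across an edge $(u,v)$, the bit $[d(z,\cdot)\le\xi]$ changes from $1$ to $0$ only if $d(z,u)\le\xi<d(z,u)+w[u,v]$. This has probability at most $w[u,v]/\rho_j$. The same bound holds for a change of $[d(\cdot,z)\le\xi]$ from $0$ to $1$. Changes in the two directions alternate, so each bit changes at most three times along the piece in expectation. By Markov's inequality, w.h.p.\ one of the $q$ radii gives at most $12|Z|$ changes in all. Cut the piece at these changes. Each resulting subpath is a geodesic of its cell, costs at most $\rho_j$, and starts at a vertex that is not crowded. Distances in a cell are at least those in $U$. By Lemmas \ref{lem:cell} and \ref{lem:cover}(b), the subpath splits into at most $q$ pieces of level $j+1$.

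Since $(12|Z|+1)q\le q^3K$, we get
\[
b_{j+1}\le q^3K\,(b_j+2K^{j+3}).
\]
By induction, $b_J\le(3q^3)^JK^{J+3}\le K^{J+4}$. At most $20J\beta/K\le\beta/4$ vertices are discarded. By Theorem~\ref{thm:dense}, each final piece can be replaced by a path of the same cost with at most $h$ vertices. The new path has at most $\beta/4+hb_J\le\beta/2$ vertices.
\end{proof}

We use two known reductions, stated for a graph with $N$ vertices and $e'$ edges.
\begin{itemize}
\item[R1.] (\cite{rhm}; for this parallel form see \cite[Appendix A]{hlmt}.) There is a constant $c>0$ for which the following holds. Suppose that $(1+c/\log N)$-approximate distances from a source can be found with work $\mathcal W$ and time $\mathcal T$ in directed graphs with $O(N)$ vertices, $O(e'+N)$ edges and polynomially bounded positive integer weights. Then exact SSSP with polynomially bounded nonnegative integer weights takes $\tilde O(\mathcal W+e'+N)$ work and $\tilde O(\mathcal T)$ time, with high probability in $N$.
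\item[R2.] (\cite{schudy}.) The strong components, in topological order, can be found by a Las Vegas algorithm whose cost is dominated by $O(\log^2N)$ multi-source reachability queries on subgraphs.
\end{itemize}
When $N$ is small, we run $q$ copies of a reduction, with cutoffs, to obtain high probability in $n$. For positive weights, a proposed vector of costs is checked by testing that the source has cost zero and that every other cost is the minimum offered by an incoming edge.

Algorithm \alg{Integer} applies R1 to the following approximation algorithm. For a power of two $u$, the \emph{$u$-rounded graph} has weights $\lceil w/u\rceil$. We use all $O(\log n)$ powers of two from $1$ to twice the sum of the input weights. Repeat the following $q$ times. Run \alg{Shortcut} on every $u$-rounded version of the current graph, and add its output to the current graph with weights multiplied by $u$. Finally, search from the source in each rounded graph. For each vertex return the least value $u\cdot d$ obtained with $d<M$, or $\infty$ if there is none.

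\begin{theorem}\label{thm:int}
Let $t\ge1$, and consider a graph with $N=O(n)$ vertices and $e'$ edges. W.h.p., exact SSSP for positive integer weights bounded by $N^{O(1)}$ takes $\Oh(e'+Nt)$ work and $\Oh(1+N/t)$ time. The strong components and their topological order can be found within the same bounds.
\end{theorem}
\begin{proof}
Rounding up never makes an estimate too small. Let $\eta=3/K$. For a path with at most $\beta$ edges and cost $x$, take the largest power of two $u\le\max(1,\eta x/\beta)$. Its rounded cost is at most $2\beta/\eta+\beta\le K\beta$. Also, $u$ times its rounded cost is at most $(1+\eta)x$, there being no error if $u=1$.

By Lemma~\ref{lem:shortcut}, one repetition replaces each group of $\beta$ consecutive edges by at most $\beta/2$ edges and loses a factor of at most $1+\eta$. A path with $j\ge\beta$ edges thus shrinks to at most $3j/4$ edges. After $q$ repetitions, fewer than $\beta$ edges suffice. The final searches then approximate all distances within $(1+\eta)^{q+1}=1+o(1/\log n)$. The current graph always has $e'+\Oh(Nt)$ edges, so Lemma~\ref{lem:shortcut} and R1 give the first claim.

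Multi-source reachability is SSSP with unit weights and one added source. Hence R2 gives the second claim.
\end{proof}

\section{Algorithm \alg{Real}: Using Rounded Costs to Order the Vertices}\label{sec:real}

Rounding cannot determine real costs, because two paths may differ by an arbitrarily small amount. We use it only to find an order in which small sets can be solved exactly.

Let the weights be nonnegative reals. First contract the strong components formed by edges of weight zero, using Theorem~\ref{thm:int}. Vertices in such a component have equal costs, and no cycle of weight zero remains. We keep labels $D[v]$, initially $0$ at the source and $\infty$ elsewhere. To \emph{solve} a set $Y$ is to replace its labels by
\[
\delta(v)=\min_{u\in Y}\big(D[u]+\dist_{G[Y]}(u,v)\big).
\]
Relaxing edges inside $Y$, or solving a subset of $Y$, does not change $\delta$. By Theorem~\ref{thm:dense}, we can solve $Y$ with $\Oh(|Y|^2)$ work and $\Oh(1)$ time by starting the final relaxations from the labels $D$.

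An edge $(u,v)$ of $G[Y]$ is \emph{tight} if $\delta(u)+w[u,v]=\delta(v)<\infty$. An ordered partition of $Y$ is \emph{valid} if no tight edge goes from a later part to an earlier one. Optimal paths consist of tight edges, so they visit the parts of a valid partition in order. We can therefore solve $Y$ one part at a time: relax the edges entering the part from earlier parts, and then solve the part. Merging consecutive parts preserves validity.

Algorithm \alg{Real} is shown in Fig.~\ref{fig:real}. The weights may span very many scales. Steps 2 and 3 skip directly to a scale at which $Y$ breaks apart.

\begin{figure}[htb]
\algbox{
$\alg{Real}(U)$: If $|U|\le tK^2$, solve $U$ by \alg{Dense}. Otherwise call $\alg{Sweep}(U,\lfloor|U|/K\rfloor)$.

\medskip
$\alg{Sweep}(Y,s)$, where $y=|Y|>2s$:
\begin{enumerate}
\item If all strong components of $G[Y]$ have fewer than $y-s$ vertices, take them in topological order as the parts and go to step 6.
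\item By binary search, find the least weight $\gamma$ such that the edges of $G[Y]$ of weight at most $\gamma$ form a strong component $X$ with $|X|\ge y-s$.
\item Call $\alg{Real}(Y\setminus X)$ and relax the edges from $Y\setminus X$ to $X$. Let $\tau$ be the least label in $X$. If $\tau=\infty$, return. Let $F=\{v\in Y:D[v]<\tau\}$.
\item Add to $G[Y\setminus F]$ a source with an edge of weight $D[v]-\tau$ to each $v$. Let $\mu=\gamma/(4y^2)$. In a copy of this graph, replace each weight $x$, including $\infty$, by $\min(\lfloor x/\mu\rfloor+1,\,8y^3)$. Find the exact costs $a(v)$ by \alg{Integer}.
\item Sort $Y\setminus F$ by $a$, and start a new \emph{group} whenever consecutive values differ by more than $y$. The parts are $F$ followed by the groups. Refine each group that meets $X$ according to the strong components formed by the edges of $G[Y]$ of weight less than $\gamma$, in topological order.
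\item Call a part \emph{large} if it has more than $2s$ vertices. Merge the other parts into consecutive blocks, closing a block when it exceeds $2s$ vertices or a large part is next.
\item Process the blocks and large parts in order. Relax the edges entering from earlier ones. Then call \alg{Real} on a block, or $\alg{Sweep}(\cdot,s)$ on a large part.
\end{enumerate}}
\caption{Algorithm \alg{Real}.\label{fig:real}}
\end{figure}

\begin{lemma}\label{lem:valid}
Suppose that the call in step 3 solves $Y\setminus X$. If \alg{Sweep} returns in step 3, it has solved $Y$. Otherwise its partition is valid, and each part has fewer than $y-s$ vertices. If step 2 is reached, every large part lies in $X$.
\end{lemma}
\begin{proof}
The partition in step 1 clearly has the stated properties. In step 2 we have $|X|\ge2$, so $\gamma>0$.

Before a path first enters $X$, it stays in $Y\setminus X$. Hence $\tau=\min_{x\in X}\delta(x)$. If $\tau=\infty$, all labels are correct. Otherwise $F=\{v:\delta(v)<\tau\}$, and the labels in $F$ are correct. No tight edge enters $F$ from outside, and all edges from $F$ to $Y\setminus F$ have been relaxed. Thus the costs in the graph of step 4, before rounding, are $\delta(v)-\tau$.

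Let $\bar\delta(v)=\min(\delta(v)-\tau,\,2y\gamma)$, and note that $8y^3\mu=2y\gamma$. Simple paths have at most $y$ edges, and the source has an edge to every vertex. It follows that
\begin{equation}\label{eq:round}
\bar\delta(v)\le\mu\,a(v)\le\bar\delta(v)+y\mu .
\end{equation}
If $u$ is in a later group than $v$, then $a(u)>a(v)+y$. By \eqref{eq:round}, $\bar\delta(u)>\bar\delta(v)$, so $\delta(u)>\delta(v)$ and $(u,v)$ is not tight.

Within a group, the values of $a$ differ by at most $y(y-1)$. So the values of $\bar\delta$ differ by at most $y^2\mu=\gamma/4$. Every $x\in X$ has $\delta(x)-\tau\le(y-1)\gamma$. In a group that meets $X$, we therefore have $\bar\delta<2y\gamma$, and so $\bar\delta=\delta-\tau$. All tight edges inside that group have weight less than $\gamma$, and its refinement is valid.

The set $F$ and the groups that miss $X$ have at most $s<y-s$ vertices each. By the choice of $\gamma$, each strong component used in step 5 has fewer than $y-s$ vertices. Such a component lies either inside $X$ or inside $Y\setminus X$, and in the latter case it has at most $s$ vertices.
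\end{proof}

\begin{lemma}\label{lem:calls}
Consider a call $\alg{Real}(U)$, excluding what happens inside its recursive calls of \alg{Real}. It makes at most $2K$ calls of \alg{Sweep} and at most $7K$ calls of \alg{Real}. Each of the latter has at most $4|U|/K$ vertices, and each vertex occurs in at most two of them.
\end{lemma}
\begin{proof}
We show by induction that $\alg{Sweep}(Y,s)$ accounts for at most $y/s-1$ calls of \alg{Sweep}, itself included. With no large part, this follows from $y>2s$. With one large part, it follows because that part has fewer than $y-s$ vertices. With $\ell\ge2$ large parts, the count is at most $1+y/s-\ell$. Finally, $|U|/s\le2K$.

Step 3 thus makes at most $2K$ calls of \alg{Real}. The blocks are disjoint and have at most $4s$ vertices each. At most $K$ of them exceed $2s$ vertices. Every other block precedes a large part or ends a call of \alg{Sweep}, so there are at most $4K$ of those.

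A vertex used in the call in step 3 is outside $X$ and hence in no large part. Therefore each vertex occurs in at most one such call and at most one block.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph with $n$ vertices, $e$ edges and nonnegative real weights, and let $1\le t\le n$. W.h.p., Algorithm \alg{Real} computes $cost[x]$ for all vertices $x$ in time $(n/t)\,\Gamma$ and work $(e+nt)\,\Gamma$, where
\[
\Gamma=2^{O((\log n)^{2/3}(\log\log n)^{1/3})}=n^{o(1)} .
\]
It uses only addition, subtraction and comparison on reals.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:valid} and induction on the size of the set, both \alg{Real} and \alg{Sweep} solve their argument. Solving $V$ gives the required costs.

Consider one call $\alg{Real}(U)$ without its recursive calls of \alg{Real}, and let $G[U]$ have $e_U$ edges. It either runs \alg{Dense} on at most $tK^2$ vertices, or uses Theorem~\ref{thm:int}, sorting and edge relaxation $\Oh(1)$ times. In both cases it takes $\Oh(e_U+|U|t)$ work and $\Oh(1+|U|/t)$ time.

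By Lemma~\ref{lem:calls}, the calls at recursion depth $j$ have at most $n_j=n(4/K)^j$ vertices, so the depth is $O(1/\eps)$. Each vertex and edge occurs in at most $2^j$ calls at depth $j$. The total work is therefore $2^{O(1/\eps)}\,\Oh(e+nt)=\Oh(e+nt)$.

There are at most $(7K)^j$ calls at depth $j$. If $j\ge1$ and such a call exists, then $n_{j-1}>tK^2$. Hence $n_j\ge t$ at every depth that occurs. Even though the calls run one after another, the total time is at most
\[
\sum_j(7K)^j\,\Oh(n_j/t)=\sum_j28^j\,\Oh(n/t)=\Oh(n/t).
\]
The factor $n^{O(\eps)}$ hidden by $\Oh$ is the stated $\Gamma$.
\end{proof}

\section{Conclusions and Future Work}

We have shown that exact SSSP with nonnegative real weights can be solved, with high probability, in $n^{1+o(1)}/t$ time and $(e+nt)n^{o(1)}$ work. Three questions are not answered here. The first is whether randomization can be removed. The second is whether negative weights can be allowed for every $t$. The third is whether the time $n^{1/2+o(1)}$, known for small integer weights with nearly linear work, can be reached for real weights on sparse graphs.

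\end{document}
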